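# A short proof, by thinning, of the central limit theorem for targeted sequential inference of the optimal mean reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the main theorem of Chambaz, Zheng and van der Laan (2017): the consistency, asymptotic linearity and studentized asymptotic normality of a targeted estimator of the mean reward under an estimated optimal treatment rule, in an adaptive trial. As in their article, assignment probabilities stay away from zero, the law is nonexceptional, and the working models satisfy uniform entropy conditions and capture the true treatment effect in the limit.

The proof needs no maximal inequality for martingales. Randomly discarding observations leaves an independent sample, and the weighted empirical process of the trial is, up to a constant factor, the conditional expectation of the empirical process of that sample.

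The margin assumption turns out to be unnecessary. Three regularity conventions missing from the printed assumptions are made explicit. They concern the approximation by the working models, the envelope of the loss and the interiority of the limiting fluctuation parameter. Examples show that the statement is false if any one of them is omitted.

*Key words and phrases.* Adaptive design, optimal treatment rule, rejection sampling, targeted minimum loss estimation, uniform entropy.

## 1. Introduction

This note concerns inference from a trial which learns a treatment rule while it runs. In the design of Chambaz, Zheng and van der Laan [4], each patient is randomized with a bias toward the treatment that earlier data recommend for her covariates. The same data then yield an estimate $r_n$ of the optimal rule and a targeted minimum loss estimator (TMLE) $\psi_n^*$ of the mean reward under $r_n$. The main result of [4], Theorem 4.2 (summarized there as Theorem 4.1), is a linear expansion and a central limit theorem for $\psi_n^*$.

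The difficulty is to control averages of dependent observations, evaluated at functions fitted on those very observations. The authors of [4] overcome it with a new maximal inequality for martingales, obtained through decoupling, symmetrization and chaining. We know of no other proof of their theorem.

Later work on related problems also develops empirical process theory for dependent data. It relies on sequential bracketing [1], on the tree-indexed processes of [9] (see [14]), or on entropy in supremum norm [15]. In [13], an independent and identically distributed (i.i.d.) process is split off, and the remaining martingale is chained conditionally on the covariates. The articles [1, 13, 14] allow vanishing assignment probabilities, which neither [4] nor this note does.

We show that the theorem of [4] requires no such theory. Suppose that all assignment probabilities are at least $t>0$, and let $\lambda_i\le 1/t$ be the importance weight of the $i$th observation $O_i$. Keep $O_i$ with probability $t\lambda_i$ and replace it by a blank otherwise. The resulting sequence $X_1,X_2,\ldots$ is exactly i.i.d. Moreover, for every $f$ which vanishes at the blank,

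$$
\frac1n\sum_{i=1}^n\lambda_if(O_i)=\frac1t\,E\Big[\frac1n\sum_{i=1}^nf(X_i)\,\Big|\,O_1,\ldots,O_n\Big].
$$

Jensen's inequality then carries the textbook i.i.d. maximal inequality over to the trial.

The ingredients of this device are old. Rejection sampling goes back to [12] and is used to replay logged bandit data in [5, 8]. Integrating out its auxiliary variables is the Rao–Blackwellization idea of [3]. Closest in spirit are the couplings of [2, 6] in smoothed online learning. They work in the opposite direction, placing an adaptive sample inside a larger i.i.d. one with high probability. We have not seen the above identity used to bound the empirical process of an adaptive trial.

The rest of the proof follows the usual plan for a TMLE, as does [4], with standard consistency arguments (compare [10], Theorem 5.7 and Lemma 5.10). It is shortened in two ways. All fitted objects are treated at once, as Lipschitz functions of five coordinates. The fluctuation parameter is located by the sign of a monotone score at two fixed points, so no projection indexed by the random rule $r_n$ is needed. Only two outside theorems are used: the i.i.d. entropy inequality and the central limit theorem for bounded martingale differences.

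We obtain every conclusion of Theorem 4.2 in [4], for the same design and estimator, and without its margin assumption. Its other assumptions must be read with three conventions, C1–C3 below, and we show that omitting any one of them makes the statement false. References to [4] are to the main article; its supplement was not consulted, and none of its lemmas is used.

*Organization.* Section 2 recalls the design and the estimator. Section 3 presents the reduction to independent data. Section 4 states the theorem and comments on its assumptions, and Section 5 is a short discussion. The proofs are in Section A. Section B contains the two quoted theorems and an elementary lemma on covering numbers.

## 2. The targeted design and its estimator

### 2.1. Statistical setting

The $i$th observation is $O_i\equiv(W_i,A_i,Y_i)\in\mathcal O\equiv\mathcal W\times\{0,1\}\times[0,1]$, and $\mathbf O_n\equiv(O_1,\ldots,O_n)$. For a stochastic rule $g$, let $P_g$ be the following law on $\mathcal O$. The covariate $W$ has a fixed law, the treatment $A$ is drawn from $g(\cdot|W)$, and the reward $Y$ has a fixed conditional law with mean $Q_{Y,0}(A,W)$. Given $\mathbf O_{i-1}$, the law of $O_i$ is $P_{g_i}$, where $g_i$ is a known function of $\mathbf O_{i-1}$. In particular, the $W_i$ are i.i.d.

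Set $Z_i\equiv g_i(A_i|W_i)$, and $Z\equiv g(A|W)$ under $P_g$. We write $P_nf\equiv n^{-1}\sum_{i\le n}f(O_i,Z_i)$ and $P_{\mathbf g_n}f\equiv n^{-1}\sum_{i\le n}P_{g_i}f$.

For $Q:\{0,1\}\times\mathcal W\to[0,1]$, define the blip $q(Q)\equiv Q(1,\cdot)-Q(0,\cdot)$ and the rule $r(Q)\equiv\mathbf 1\{q(Q)\ge0\}$. Set $q_0\equiv q(Q_{Y,0})$ and $r_0\equiv r(Q_{Y,0})$. The mean reward under a rule $\rho$ is $\psi_{\rho,0}\equiv E\,Q_{Y,0}(\rho(W),W)$, where the expectation is over $W$ only. The optimal mean reward is $\psi_0\equiv\psi_{r_0,0}$.

Fix a reference stochastic rule $g^{\rm ref}$ bounded away from 0 and 1, and set

$$
P\equiv P_{g^{\rm ref}},\qquad\|f\|\equiv(Pf^2)^{1/2},\qquad\lambda_i\equiv\frac{g^{\rm ref}(A_i|W_i)}{Z_i},\qquad\tilde P_nf\equiv\frac1n\sum_{i=1}^n\lambda_if(O_i).
$$

Since $\lambda_i$ is a likelihood ratio, every $P$-integrable $f$ satisfies

$$
E[\lambda_if(O_i)\mid\mathbf O_{i-1}]=Pf.\tag{2.1}
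$$

### 2.2. Sampling and inference

*The design.* Fix $t\in(0,1/2]$. Let $G_n:[-1,1]\to[t,1-t]$ be functions with a common Lipschitz constant which converge uniformly to $G_\infty$. This covers the choice (2.5) of [4], with $t=t_\infty$.

Let $L$ be a loss function, and let $\mathcal Q_{1,n}$ be working models consisting of measurable functions from $\{0,1\}\times\mathcal W$ to $[0,1]$. Start from $g_1\equiv1/2$ and define, for $n\ge2$,

$$
Q_n\in\arg\min_{Q\in\mathcal Q_{1,n}}\tilde P_{n-1}L(Q),\qquad r_n\equiv r(Q_n),\qquad g_n(1|\cdot)\equiv G_n(q(Q_n)).\tag{2.2}
$$

Thus $Q_n$ is the $Q_{Y,\beta_n}$ of [4]. Set also $g_0(1|\cdot)\equiv G_\infty(q_0)$. Minimizers are understood to exist and to be chosen measurably.

*The estimator.* Let $\mathcal E$ be a compact interval with 0 in its interior, and let

$$
\Phi(u,x)\equiv\operatorname{expit}(\operatorname{logit}u+x)=\frac{ue^x}{1-u+ue^x}.
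$$

With $H_n(a,w)\equiv\mathbf 1\{a=r_n(w)\}/g_n(a|w)$, the fluctuation of $Q_n$ is $Q_{n,\epsilon}\equiv\Phi(Q_n,\epsilon H_n)$. It is fitted with the loss $L^{\rm kl}(Q)\equiv-Y\log Q-(1-Y)\log(1-Q)$:

$$
\epsilon_n\in\arg\min_{\epsilon\in\mathcal E}\frac1n\sum_{i=1}^n\frac{g_n(A_i|W_i)}{Z_i}L^{\rm kl}(Q_{n,\epsilon})(O_i).\tag{2.3}
$$

Up to a term free of $\epsilon$, the loss $L^{\rm kl}(\Phi(Q,\epsilon H))$ equals

$$
\log(1-Q+Qe^{\epsilon H})-\epsilon HY.\tag{2.4}
$$

We use this form, which makes sense even if $Q$ takes the values 0 or 1. It is convex in $\epsilon$, with derivative $-H\{Y-\Phi(Q,\epsilon H)\}$.

Write $m_{n,\epsilon}(w)\equiv Q_{n,\epsilon}(r_n(w),w)$ and $m_n\equiv m_{n,\epsilon_n}$. The TMLE and its variance estimator are $\psi_n^*\equiv P_nm_n$ and $\Sigma_n\equiv P_nD_n^2$, where

$$
D_n(O,Z)\equiv m_n(W)-\psi_n^*+\frac{\mathbf 1\{A=r_n(W)\}}{Z}\big(Y-m_n(W)\big).
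$$

## 3. Thinning

This section uses only two features of the design: $g_i$ is a function of $\mathbf O_{i-1}$, and $g_i\ge t$.

Let $U_1,U_2,\ldots$ be i.i.d. uniform on $[0,1]$ and independent of the trial. Adjoin a point $\dagger$ to $\mathcal O$, and set

$$
X_i\equiv O_i\quad\text{if }U_i\le t\lambda_i,\qquad X_i\equiv\dagger\quad\text{otherwise.}
$$

Let $\Pi_n$ be the empirical measure of $X_1,\ldots,X_n$. Functions on $\mathcal O$ are extended by $f(\dagger)\equiv0$. The $X_i$ serve only in the analysis; the estimator uses all the data.

**Lemma 3.1.** *The $X_i$ are i.i.d. with law $\Pi\equiv tP+(1-t)\operatorname{Dirac}(\dagger)$. For every $P$-integrable $f$,*

$$
(\tilde P_n-P)f=t^{-1}E[(\Pi_n-\Pi)f\mid\mathbf O_n].\tag{3.1}
$$

To state the consequences, let $\|\nu\|_{\mathcal F}\equiv\sup_{f\in\mathcal F}|\nu f|$. A class $\mathcal F$ of measurable functions is *separable* if it has a countable subclass such that each member of $\mathcal F$ is the pointwise limit of a sequence from that subclass. Let $N(\varepsilon,\mathcal F,\mu)$ be the least number of $L^2(\mu)$-balls of radius $\varepsilon$ which cover $\mathcal F$, and

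$$
J_F(\delta,\mathcal F)\equiv\int_0^\delta\sqrt{\log\sup_\mu N(\varepsilon\|F\|_{2,\mu},\mathcal F,\mu)}\,d\varepsilon,
$$

where $\mu$ ranges over the probability measures with $0<\|F\|_{2,\mu}<\infty$. The integrand is nonincreasing, so $J_F$ is concave in $\delta$.

We call a sequence $(\mathcal F_n)$ of separable classes *tame* if all their members are bounded by one constant and $J_1(\delta_n,\mathcal F_n)\to0$ whenever $\delta_n\to0$. By concavity, a tame sequence satisfies

$$
J_1(1,\mathcal F_n)\le\sqrt n\,J_1(1/\sqrt n,\mathcal F_n)=o(\sqrt n).\tag{3.2}
$$

**Proposition 3.1.** (i) *There is a universal constant $C$ such that, for every separable class $\mathcal F$ with envelope $F\in L^2(P)$,*

$$
E\|\tilde P_n-P\|_{\mathcal F}\le C\,\|F\|\,\frac{1+J_F(1,\mathcal F)}{\sqrt{tn}}.
$$

(ii) *Let $(\mathcal F_n)$ be tame, let $f_n\in\mathcal F_n$ be random, and suppose that $\|f_n-f_0\|=o_P(1)$ for a fixed bounded $f_0$. Then*

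$$
(\tilde P_n-P)(f_n-f_0)=o_P(1/\sqrt n),\qquad\tilde P_n|f_n-f_0|=o_P(1),\qquad\tilde P_nf_n=Pf_0+o_P(1).
$$

*If all the functions depend on $w$ only, then the same holds with $P_n$ in place of $\tilde P_n$.*

## 4. Asymptotics

### 4.1. Central limit theorem

Let $R(Q)\equiv PL(Q)$ and $\mathcal Q_1\equiv\bigcup_n\mathcal Q_{1,n}$. The assumptions keep the labels they have in [4].

**A1.** $P$-almost surely, $\operatorname{Var}(Y|A,W)>0$ and $q_0(W)\ne0$.

**A2.** There is $Q_\infty\in\mathcal Q_1$ such that $q(Q_\infty)=q_0$ and, for all $\delta>0$,

$$
R(Q_\infty)<\inf\{R(Q):Q\in\mathcal Q_1,\ \|Q-Q_\infty\|\ge\delta\}.
$$

Let $H_0(a,w)\equiv\mathbf 1\{a=r_0(w)\}/g_0(a|w)$ and $Q_{\infty,\epsilon}\equiv\Phi(Q_\infty,\epsilon H_0)$.

**A3.** The map $\epsilon\mapsto P_{g_0}L^{\rm kl}(Q_{\infty,\epsilon})$ has a unique minimizer $\epsilon_0$ over $\mathcal E$.

**A4.** Each of $\mathcal Q_{1,n}$, $r(\mathcal Q_{1,n})$ and $L(\mathcal Q_{1,n})$ is separable, and $L(\mathcal Q_{1,n})$ has an envelope $F_n$ with $J_{F_n}(1,L(\mathcal Q_{1,n}))=o(\sqrt n)$.

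**A4\*.** Both $J_1(\delta_n,\mathcal Q_{1,n})$ and $J_1(\delta_n,r(\mathcal Q_{1,n}))$ tend to 0 whenever $\delta_n\to0$.

We read them with the following conventions.

**C1.** The working models approach their limit: $\inf_{\mathcal Q_{1,n}}R\to R(Q_\infty)$.

**C2.** The envelopes in A4 are not inflated: $\|F_n\|=O(1)$ or, more generally, $\|F_n\|\{1+J_{F_n}(1,L(\mathcal Q_{1,n}))\}=o(\sqrt n)$.

**C3.** The minimizer $\epsilon_0$ is interior to $\mathcal E$.

Write $m_{0,\epsilon}(w)\equiv Q_{\infty,\epsilon}(r_0(w),w)$ and $m_0\equiv m_{0,\epsilon_0}$. Set $\Sigma_0\equiv P_{g_0}D_0^2$, where

$$
D_0(O,Z)\equiv m_0(W)-Pm_0+\frac{\mathbf 1\{A=r_0(W)\}}{Z}\big(Y-m_0(W)\big).
$$

In the notation of [4], $Q_\infty=Q_{Y,\beta_0}$, $\epsilon_0=\epsilon_0(r_0)$ and $D_0=d^*_{W,0}+d^*_{Y,0}$.

**Theorem 4.1** (Theorem 4.2 of [4], without the margin assumption). *Assume A1, A2, A3, A4 and A4\*, with conventions C1–C3. Then $\psi_n^*-\psi_{r_n,0}=o_P(1)$, $\psi_n^*-\psi_0=o_P(1)$, $\Sigma_n=\Sigma_0+o_P(1)$ and $\Sigma_0>0$. Furthermore,*

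$$
\psi_n^*-\psi_{r_n,0}=(P_n-P_{\mathbf g_n})D_0+o_P(1/\sqrt n),\tag{4.1}
$$

*and $\sqrt{n/\Sigma_n}\,(\psi_n^*-\psi_{r_n,0})$ converges in law to $N(0,1)$.*

### 4.2. Comments on the assumptions

Assumptions A1–A4\* follow from their namesakes in [4]. (There, $Y$ has conditional densities, so the first part of A1 is automatic.) We do not need the margin assumption A5 of [4], namely $P(0<|q_0|\le u)\le\gamma_1u^{\gamma_2}$. We also require A3 for the rule $r_0$ only, rather than for every rule.

The conventions are not in the displayed assumptions of [4], but they reflect the way those assumptions are used.

- Section 4.3 of [4] describes A2 as asserting that the projections onto the working models converge, and C1 makes this precise. It is automatic for increasing models, such as those of Section 4.4 in [4].
- Since $J_{F_n}$ measures radii in units of $F_n$, it is informative only together with a bound on $F_n$, which C2 provides. No extra condition is needed for the least-square loss, or for $L^{\rm kl}$ on models uniformly bounded away from 0 and 1. In both cases Lemma B.3 and (3.2) show that a constant envelope will do.
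- Sections 4.3 and 4.5 of [4] rely on the equality $Pm_0=\psi_0$. This is the first-order condition at $\epsilon_0$, which C3 guarantees.

No proof can dispense with the conventions altogether, even for independent data.

**Proposition 4.1.** *For each of C1, C2 and C3, there is an instance of the procedure of [4] which satisfies the other two conventions and all of A1–A5 and A4\* as printed in [4], and in which $\Pr(\psi_n^*-\psi_{r_n,0}\ge0.09)\to1$.*

## 5. Discussion

The dependence between observations enters the proof at two places. Lemma 3.1 removes it from every statement that is uniform over a class of functions. What remains concerns the single bounded function $D_0$, for which elementary martingale theory suffices.

The equality $q(Q_\infty)=q_0$ serves only to identify the limiting rule as the optimal one. If it fails, put $q(Q_\infty)$ in place of $q_0$ in A1 and in the definition of $g_0$, and let $r_0$ denote $r(Q_\infty)$ throughout. Theorem 4.1 and its proof are otherwise unchanged. Section 7 of [4] describes this extension under a margin condition and a bound on $|q_0/q(Q_\infty)|$; neither is needed for the theorem.

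The method has two limits. It applies to importance-weighted averages, so it does not give a maximal inequality for general martingales. It also uses the lower bound $t>0$ on the assignment probabilities.

## A. Proofs

### A.1. Proofs of Lemma 3.1 and Proposition 3.1

**Proof of Lemma 3.1.** Note that $0\le t\lambda_i\le1$. For measurable $B\subset\mathcal O$, integrating out $U_i$ and using (2.1) gives

$$
\Pr(X_i\in B\mid\mathbf O_{i-1},U_1,\ldots,U_{i-1})=E[t\lambda_i\mathbf 1_B(O_i)\mid\mathbf O_{i-1}]=tP(B).
$$

The right-hand side is not random, and the conditioning variables determine $X_1,\ldots,X_{i-1}$. Hence the $X_i$ are i.i.d. with law $\Pi$. Finally, $E[f(X_i)\mid\mathbf O_n]=t\lambda_if(O_i)$ for $i\le n$, and $\Pi f=tPf$. This proves (3.1). ∎

**Proof of Proposition 3.1.** For a separable class with an integrable envelope, dominated convergence reduces the suprema to a countable subclass. So (3.1) and Jensen's inequality give

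$$
E\|\tilde P_n-P\|_{\mathcal F}\le t^{-1}E\|\Pi_n-\Pi\|_{\mathcal F}.\tag{A.1}
$$

If $\mu$ is a probability measure on $\mathcal O\cup\{\dagger\}$ with $\mu(\mathcal O)>0$, and $f(\dagger)=0$, then $\|f\|_{2,\mu}=\mu(\mathcal O)^{1/2}\|f\|_{2,\mu(\cdot|\mathcal O)}$. Adjoining $\dagger$ therefore leaves $J_F$ unchanged when $F(\dagger)=0$, and does not increase $J_1$. Since $\Pi F^2=t\|F\|^2$, part (i) follows from (A.1) and (B.1).

For the first claim of (ii), Lemma B.3 lets us translate and rescale so that $f_0=0$ and all functions are bounded by 1. Choose positive constants $\delta_n\to0$ with $\Pr(\|f_n\|<\delta_n)\to1$. The class $\mathcal F_n'\equiv\{f\in\mathcal F_n:\|f\|<\delta_n\}$ is separable by bounded convergence, and

$$
\sigma_n^2\equiv\sup_{f\in\mathcal F_n'}\Pi_nf^2\le\delta_n^2+\sup_{f\in\mathcal F_n}|(\Pi_n-\Pi)f^2|.
$$

The classes $\{f^2:f\in\mathcal F_n\}$ are tame by Lemma B.3. So (B.1) and (3.2) give $E\sigma_n^2\to0$, hence $E\sigma_n\to0$. By (A.1), (B.2) and the concavity of $J_1$,

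$$
\sqrt n\,E\|\tilde P_n-P\|_{\mathcal F_n'}\le Ct^{-1}\{E\sigma_n+J_1(E\sigma_n,\mathcal F_n)\}\to0.
$$

Since $f_n\in\mathcal F_n'$ with probability tending to one, Markov's inequality proves the first claim.

The second claim follows by applying the first to the pair $(|f_n-f_0|,0)$, as Lemma B.3 permits. The third follows from the second and from (i) with $\mathcal F=\{f_0\}$. For functions of $w$ and the measure $P_n$, use the same argument with the i.i.d. sample $(W_i)$ in place of $(X_i)$; then (A.1) is not needed. ∎

### A.2. Proof of Theorem 4.1

**Step 1: the initial fit converges.** By (2.2), C1, C2 and Proposition 3.1(i),

$$
R(Q_n)\le\inf_{\mathcal Q_{1,n}}R+2\|\tilde P_{n-1}-P\|_{L(\mathcal Q_{1,n})}=R(Q_\infty)+o_P(1).
$$

So $\|Q_n-Q_\infty\|=o_P(1)$ by A2. As $g^{\rm ref}$ is bounded below, $\|Q_n(a,\cdot)-Q_\infty(a,\cdot)\|=o_P(1)$ for $a=0,1$. Hence $\|q(Q_n)-q_0\|=o_P(1)$ and, by the properties of $G_n$, $\|g_n(1|\cdot)-g_0(1|\cdot)\|=o_P(1)$.

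Wherever $r_n\ne r_0$, we have $|q_0|\le|q(Q_n)-q_0|$. Thus, for every $\eta>0$,

$$
\|r_n-r_0\|^2\le P(|q_0|\le\eta)+\eta^{-2}\|q(Q_n)-q_0\|^2.
$$

By A1 the first term vanishes as $\eta\downarrow0$. Therefore

$$
|\psi_{r_n,0}-\psi_0|\le\|r_n-r_0\|^2=o_P(1).\tag{A.2}
$$

**Step 2: the fluctuated fit is a Lipschitz function of five coordinates.** For $n\ge2$ and for $n=0$, define the score at $o=(w,a,y)$ by

$$
s_{n,\epsilon}(o)\equiv\frac{\mathbf 1\{a=r_n(w)\}}{g^{\rm ref}(a|w)}\big(y-m_{n,\epsilon}(w)\big),\qquad s_n\equiv s_{n,\epsilon_n}.
$$

Integrating over $y$ and $a$ gives

$$
Pm_{n,\epsilon}+Ps_{n,\epsilon}=\psi_{r_n,0}.\tag{A.3}
$$

For $v=(u_0,u_1,p,\rho,\epsilon)$ in the compact box $[0,1]^2\times[t,1-t]\times[0,1]\times\mathcal E$, let

$$
M(v)\equiv\rho\,\Phi\Big(u_1,\frac\epsilon p\Big)+(1-\rho)\,\Phi\Big(u_0,\frac\epsilon{1-p}\Big),\qquad S(o,v)\equiv\frac{a\rho+(1-a)(1-\rho)}{g^{\rm ref}(a|w)}\big(y-M(v)\big).
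$$

The denominator of $\Phi(u,x)$ is at least $\min(1,e^x)$, so $M$ is continuously differentiable on the box. Hence $M$ and $S$ are bounded and Lipschitz in $v$, uniformly in $o$. Now $m_{n,\epsilon}(w)$ and $s_{n,\epsilon}(o)$ are the values of $M$ and $S(o,\cdot)$ at

$$
v=\big(Q_n(0,w),\,Q_n(1,w),\,g_n(1|w),\,r_n(w),\,\epsilon\big).
$$

The same is true of $m_{0,\epsilon}$ and $s_{0,\epsilon}$, with $Q_\infty,g_0,r_0$.

Each coordinate ranges over a tame sequence of classes. For the first two, use A4 and A4\* with measures carried by $\{a\}\times\mathcal W$. The third is a uniformly Lipschitz function of the first two, so Lemma B.3 applies. The fourth is covered by A4 and A4\*. The fifth ranges over constants, with covering numbers at most $1+|\mathcal E|/\varepsilon$.

By Lemma B.3, the functions $m_{n,\epsilon}$ and $s_{n,\epsilon}$, $\epsilon\in\mathcal E$, thus belong to deterministic tame sequences of classes. By Step 1, the first four coordinates converge in $\|\cdot\|$, in probability. We conclude:

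$(\star)$ *If $e_n\in\mathcal E$ converges in probability to a constant $e$, then Proposition 3.1(ii) applies to the pairs $(m_{n,e_n},m_{0,e})$ and $(s_{n,e_n},s_{0,e})$.*

**Step 3: the score equation.** By (2.4), the criteria in (2.3) and A3 are convex in $\epsilon$, with respective derivatives $-\tilde P_ns_{n,\epsilon}$ and $-Ps_{0,\epsilon}$. By A3 and C3, $\epsilon_0$ is the only zero of the latter in $\mathcal E$. Hence $Ps_0=0$ and, for every $\eta>0$ such that $\epsilon_0\pm\eta\in\mathcal E$,

$$
Ps_{0,\epsilon_0-\eta}>0>Ps_{0,\epsilon_0+\eta}.
$$

Apply $(\star)$ at these two points. With probability tending to one,

$$
\tilde P_ns_{n,\epsilon_0-\eta}>0>\tilde P_ns_{n,\epsilon_0+\eta}.
$$

On this event, convexity forces $|\epsilon_n-\epsilon_0|<\eta$, so $\epsilon_n$ is an interior minimizer. Thus

$$
\epsilon_n=\epsilon_0+o_P(1),\qquad\Pr(\tilde P_ns_n=0)\to1.\tag{A.4}
$$

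**Step 4: the expansion.** On the event $\{\tilde P_ns_n=0\}$, equality (A.3) gives the exact identity

$$
\psi_n^*-\psi_{r_n,0}=(P_n-P)m_n+(\tilde P_n-P)s_n.
$$

By (A.4) and $(\star)$ with $e_n=\epsilon_n$,

$$
\psi_n^*-\psi_{r_n,0}=(P_n-P)m_0+(\tilde P_n-P)s_0+o_P(1/\sqrt n).\tag{A.5}
$$

Set $\xi_i\equiv D_0(O_i,Z_i)=m_0(W_i)-Pm_0+\lambda_is_0(O_i)$. Since $Ps_0=0$, the leading part of (A.5) is $P_nD_0$, and (2.1) gives $E[\xi_i|\mathbf O_{i-1}]=0$. So $P_{\mathbf g_n}D_0=0$, and (4.1) is proved.

The $\xi_i$ are martingale differences bounded by $1+1/t$, so $E(P_nD_0)^2=O(1/n)$. Together with (A.2), this yields both consistency statements.

**Step 5: the variance.** Let $\tau(w)\equiv E[(Y-m_0(w))^2\mid A=r_0(w),W=w]\le1$. For every stochastic rule $g\ge t$, expanding the square gives

$$
P_gD_0^2=P(m_0-Pm_0)^2+2P[(m_0-Pm_0)s_0]+E\,\frac{\tau(W)}{g(r_0(W)|W)}.
$$

Only the last term involves $g$. Hence

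$$
\big|E[\xi_i^2|\mathbf O_{i-1}]-\Sigma_0\big|\le t^{-2}\|g_i(1|\cdot)-g_0(1|\cdot)\|.
$$

The right-hand side is bounded and tends to 0 in probability by Step 1, so it tends to 0 in mean. Averaging over $i$,

$$
\frac1n\sum_{i=1}^nE[\xi_i^2|\mathbf O_{i-1}]=\Sigma_0+o_P(1).\tag{A.6}
$$

Lemma B.2 now shows that $\sqrt n\,P_nD_0$ converges in law to $N(0,\Sigma_0)$. Conditioning on $(A,W)$ under $P_{g_0}$ and using A1,

$$
\Sigma_0\ge E\,\frac{\operatorname{Var}(Y\mid A=r_0(W),W)}{g_0(r_0(W)|W)}>0.
$$

Next, $P_nD_0^2$ differs from the left-hand side of (A.6) by an average of bounded martingale differences, so $P_nD_0^2=\Sigma_0+o_P(1)$. Finally, $D_n$ and $D_0$ are bounded by $1+1/t$ at the observations, and $\psi_n^*=P_nm_n$. Therefore

$$
|\Sigma_n-P_nD_0^2|\le2(1+1/t)\big\{P_n|m_n-m_0|+|P_nm_n-Pm_0|+\tilde P_n|s_n-s_0|\big\}=o_P(1)
$$

by $(\star)$. Thus $\Sigma_n=\Sigma_0+o_P(1)$, and Slutsky's lemma completes the proof. ∎

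### A.3. Proof of Proposition 4.1

Take $G_n\equiv1/2$ (that is, $t_n=1/2$ in [4]) and $g^{\rm ref}\equiv1/2$, so that the data are i.i.d. Take $L=L^{\rm kl}$ and $\mathcal E=[-0.01,0.01]$. Let $W$ be uniform on $[0,1]$, let $Q_{Y,0}(a,w)=0.4+0.2a$, and let $Y$ be conditionally uniform on the interval $Q_{Y,0}(A,W)\pm0.1$. Then A1 and A5 hold, and $\psi_{r_n,0}\le\psi_0=0.6$.

Each model below has at most two members, and each member is bounded away from 0 and 1. So the risk attains its minimum on each model, the printed A4 and A4\* hold, and A3 holds for every rule by strict convexity.

Let $Q'\equiv Q_{Y,0}+0.1$. If $Q_n(\cdot,W_i)=Q'(\cdot,W_i)$ for all $i\le n$, then

$$
\psi_n^*=\Phi(0.7,2\epsilon_n)\ge0.695,
$$

because expit is $1/4$-Lipschitz. It suffices to make the probability of this event tend to one.

*Without C1.* Take $\mathcal Q_{1,1}=\{Q_{Y,0}\}$ and $\mathcal Q_{1,n}=\{Q'\}$ for $n\ge2$. Then A2, C2 and C3 hold, with $Q_\infty=Q_{Y,0}$ and $\epsilon_0=0$, while $Q_n=Q'$.

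*Without C2.* Let $Q''$ equal $Q_{Y,0}-0.3$ for $w\le1/2$ and $Q_{Y,0}+0.3$ otherwise. Let $Q_n'$ equal $Q'$ for $w>n^{-2}$. Elsewhere, let it equal a positive constant so small that $R(Q_n')\ge R(Q'')+1$. Take $\mathcal Q_{1,n}=\{Q'',Q_n'\}$. Then A2 and C1 hold with $Q_\infty=Q''$. Since $E\,Q''(1,W)=0.6$, we have $\epsilon_0=0$, so C3 holds.

The Kullback–Leibler divergence between Bernoulli laws with parameters $p$ and $u$ lies between $2(p-u)^2$ and $(p-u)^2/\{u(1-u)\}$. Hence

$$
R(Q')-R(Q_{Y,0})<0.05<0.18\le R(Q'')-R(Q_{Y,0}).
$$

With probability at least $1-1/n$, all of $W_1,\ldots,W_n$ exceed $n^{-2}$, and then $Q_n'$ agrees with $Q'$ on the sample. By the law of large numbers, $Q_n=Q_n'$ with probability tending to one.

*Without C3.* Take $\mathcal Q_{1,n}=\{Q'\}$ for all $n$. Then A2, C1 and C2 hold, and $Q_n=Q_\infty=Q'$. ∎

## B. Technical lemmas

The first lemma is the classical entropy inequality for independent data.

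**Lemma B.1** ([11], Theorem 2.14.1 with $p=1$). *Let $\Pi_n$ be the empirical measure of $n$ i.i.d. draws from a law $\Pi$. Let $\mathcal F$ be a separable class with measurable envelope $F\in L^2(\Pi)$. For a universal constant $C$,*

$$
\sqrt n\,E\|\Pi_n-\Pi\|_{\mathcal F}\le C\{1+J_F(1,\mathcal F)\}(\Pi F^2)^{1/2}.\tag{B.1}
$$

*If the members of $\mathcal F$ are bounded by 1 and $\sigma_n^2\equiv\sup_{f\in\mathcal F}\Pi_nf^2$, then also*

$$
\sqrt n\,E\|\Pi_n-\Pi\|_{\mathcal F}\le C\,E\{\sigma_n+J_1(\sigma_n,\mathcal F)\}.\tag{B.2}
$$

The entropy integral of [11] has integrand $\sqrt{1+\log N}$, so it is at most $\delta+J_F(\delta,\mathcal F)$. Separability implies the measurability condition required there.

**Lemma B.2** ([7], a special case of Corollary 3.1). *Let $(\xi_i)$ be uniformly bounded martingale differences for a filtration $(\mathcal H_i)$. If $n^{-1}\sum_{i\le n}E[\xi_i^2|\mathcal H_{i-1}]$ converges in probability to a constant $\Sigma$, then $n^{-1/2}\sum_{i\le n}\xi_i$ converges in law to $N(0,\Sigma)$.*

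The last lemma is a standard stability property of covering numbers.

**Lemma B.3.** *Let $(\mathcal F_n^1),\ldots,(\mathcal F_n^k)$ be tame. Let $\phi_n(o,v)$ be measurable functions, defined for $v$ in a box containing all values of $(f_1,\ldots,f_k)$, $f_j\in\mathcal F_n^j$. Suppose that they are bounded and $c$-Lipschitz in $v$, uniformly in $n$ and $o$. Then the classes*

$$
\mathcal K_n\equiv\{o\mapsto\phi_n(o,f_1(o),\ldots,f_k(o)):f_j\in\mathcal F_n^j\}
$$

*form a tame sequence.*

**Proof.** Boundedness is assumed, and separability follows from continuity in $v$. Cover each $\mathcal F_n^j$ by $L^2(\mu)$-balls of radius $\varepsilon$. Two members of $\mathcal K_n$ whose $j$th components share a ball for every $j$ are within $2ck\varepsilon$ of each other. So $N(2ck\varepsilon,\mathcal K_n,\mu)\le\prod_jN(\varepsilon,\mathcal F_n^j,\mu)$, and

$$
J_1(\delta,\mathcal K_n)\le2ck\sum_{j=1}^kJ_1\big(\delta/(2ck),\mathcal F_n^j\big).
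$$

The right-hand side tends to 0 along every sequence $\delta=\delta_n\to0$. ∎
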